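# A continuum of convergence exponents for the hybrid algorithm with random parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the speed of the hybrid (CQ) algorithm of Nakajo and Takahashi when its parameters are independent and uniform on $[0,\sigma]$, $0<\sigma<1$. For every such $\sigma$ and every $\gamma\in[1,2)$, there are a linear contraction of $\mathbb R^4$ and an initial point for which the least error among the first $n$ iterates is almost surely $n^{-\gamma+o(1)}$. The exponent is determined by the zero of a moment Lyapunov function. For contractions of $\mathbb R^d$, $d\ge2$, that are twice differentiable at the fixed point and satisfy explicit nondegeneracy conditions, this error lies almost surely between $n^{-2-o(1)}$ and $O(1/n)$. When $\sigma$ is close enough to $1$, the exponent $2$ is attained if and only if a compression of the derivative has real spectrum. For such contractions that are also bi-Lipschitz, and for small $\sigma$, the algorithm of Dong and Lu with equal initial points obeys the same two bounds.

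**MSC:** 47H09; 47J25; 60J05; 65K05

**Keywords:** nonexpansive mapping; hybrid algorithm; rate of convergence; moment Lyapunov function

## 1 Introduction

Let $T$ be a nonexpansive self-mapping of a real Hilbert space $H$ with $\mathrm{Fix}(T)\neq\emptyset$, and write $P_K$ for the metric projection onto a closed convex set $K$. Mann's iteration need not converge in norm. A standard remedy, which goes back to Haugazeau [1, 2], projects the initial point onto the intersection of two half-spaces containing $\mathrm{Fix}(T)$. Nakajo and Takahashi [3] gave it the following form.

**Algorithm 1**

$$\begin{cases} C_n=\{z:\|\alpha_nx_n+(1-\alpha_n)Tx_n-z\|\le\|x_n-z\|\},\\ Q_n=\{z:\langle x_n-z,x_n-x_0\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0,\end{cases}$$

where $0\le\alpha_n\le\sigma<1$. Motivated by Malitsky and Semenov [4], Dong and Lu [5] added a memory sequence.

**Algorithm 2**

$$\begin{cases} z_{n+1}=\alpha_nz_n+(1-\alpha_n)Tx_n,\\ C_n=\{z:\|z_{n+1}-z\|^2\le\alpha_n\|z_n-z\|^2+(1-\alpha_n)\|x_n-z\|^2\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0,\end{cases}$$

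where $Q_n$ is as above and $0\le\alpha_n\le\sigma<\frac12$. Both algorithms converge strongly to $q=P_{\mathrm{Fix}(T)}x_0$. A planar experiment in [5] suggested that the second may be faster. Behind any such comparison is a more basic question: how fast does a hybrid algorithm converge on a given regular problem?

The closest earlier work that we know is by Pang [6]. Under a linear error bound for a best approximation problem, he proved that Haugazeau's method approaches the optimal value at the rate $O(1/n)$, and he gave an example where this order occurs. Convergence of stochastic Haugazeau methods is studied in [7]. Irregular jumps of the error have been examined for the related Frank–Wolfe method in [8]. These results do not give the rate of Algorithm 1 on a prescribed problem.

We consider typical admissible parameters, that is, independent $\alpha_n$ uniform on $[0,\sigma]$. We measure progress by

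$$r_n=\min_{k\le n}\|x_k-q\|,$$

which determines when a tolerance is first met. Our main finding is that there is no universal rate, even for linear contractions. For each $\sigma\in(0,1)$, every $\gamma\in[1,2)$ occurs as the almost sure limit of $-\log r_n/\log n$ in an explicit family on $\mathbb R^4$ (Theorem 3.2).

The relevant object is the compression $B$ of $I-T'(q)$ to $(x_0-q)^\perp$. For contractions of $\mathbb R^d$ satisfying the smoothness and nondegeneracy conditions (H1), (H2) and (N) below, Theorem 3.1 shows the following.

- If $B$ has no real eigenvalue, the exponent is $1$.
- One nonreal eigenvalue already makes $r_n$ larger than $n^{-2}$ by a power of $n$.
- If all eigenvalues are real and $\sigma$ is close enough to $1$, the exponent is $2$.

Large gains occur when the residual $x_n-Tx_n$ is almost parallel to $x_0-x_n$, and the exponent records how rare this event is. To estimate its frequency we use several known ideas: the invariance of Cauchy laws under Boole-type maps [9], the equalization property of arcsine step sizes [10, 11], power laws governed by a zero of a moment function [12, 13], drift analysis [14], and the change of measure of Donsker and Varadhan [15].

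Section 2 develops the estimates, Section 3 proves the theorems, and Section 4 gives examples and the limits of the results.

## 2 Preliminaries

The algorithms commute with translations and dilations. We take $x_0\ne q$ and normalize so that $q=0$ and $u:=x_0$ is a unit vector. Let $P$ be the orthogonal projection onto $E=u^\perp$. We assume throughout:

**(H1)** $H=\mathbb R^d$, $d\ge2$, $T$ is $(1-\mu)$-Lipschitz with $0<\mu<1$, and $x-Tx=Mx+N(x)+o(\|x\|^2)$ as $x\to0$, where $M$ is linear and $N$ is homogeneous quadratic.

**(H2)** $u$ is not an eigenvector of $M$, and $B=PM|_E$ has distinct complex eigenvalues $\lambda_1,\dots,\lambda_{d-1}$.

Until Theorem 3.3, $\{x_n\}$ is generated by Algorithm 1 with independent $\alpha_n$ uniform on $[0,\sigma]$, $0<\sigma<1$. Our notation is as follows.

(1) $C$ and $\kappa$ are positive constants, independent of $n$ and of the current iterate, which may change from line to line.

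(2) $[Y]_\lambda$ is the coordinate of $Y\in E$ belonging to $\lambda$ in a fixed eigenbasis of $B$. For real $\lambda$ the basis vector is a real unit vector.

(3) For $x=x_n$, $n\ge1$, we put

$$g=x-Tx,\quad \nu=u-x,\quad m=\frac{\langle g,\nu\rangle}{\|\nu\|^2},\quad p=g-m\nu,\quad\theta=\frac{\|p\|}{\|g\|},$$

$$c=\frac{1-\alpha_n}2,\quad\tau=\frac c{\theta^2},\quad h=\langle x,u\rangle,\quad\beta=\langle x,\nu\rangle,\quad e=1-\|\nu\|^2 .$$

A prime on a quantity depending on the iterate denotes its next value. The number $c$ is uniform on $[c_*,\frac12]$, where $c_*=(1-\sigma)/2$.

Since $0\in C_n\cap Q_n$ [3], we have $\beta\ge0$. From $h=\beta+\|x\|^2$ and $e=2\beta+\|x\|^2$ it follows that

$$\|x\|^2\le h\le e\le2h\le2\|x\|.\tag{1}$$

Also $\langle g,x\rangle\ge\mu\|x\|^2$ and $\mu\|x\|\le\|g\|\le2\|x\|$. In particular, $M$ and $B$ are invertible, and the real eigenvalues of $B$ lie in $(0,2)$.

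Call a step *ordinary* if $cm\le\theta^2$, and a *reset* otherwise. The two projection formulas in the next lemma are classical [1, 2].

**Lemma 2.1** *In an ordinary step, $x'=x-\tau p$. In a reset, $x'=u-tg$, where $t=\langle g,\nu\rangle/\|g\|^2+c$ and $\|\nu\|\le t\|g\|\le1$. With $\iota=\min\{1,\max\{0,\tau m\}\}$,*

$$\|x'\|\ge\tfrac\mu2\|x\|,\qquad e-e'\ge\min\{c^2\|g\|^2/\theta^2,\ c\|g\|\|\nu\|\},\tag{2}$$

$$\beta'\ge(1-\iota)\beta+\tfrac\mu2\iota\|x\|\|\nu\|\ge\tfrac\mu2\beta,\qquad\beta'\ge\kappa\|x\|^2.\tag{3}$$

*Moreover, $e_n\le C/n$ and $r_n\le C/n$.*

*Proof* We have $C_n=\{z:\langle g,z-x\rangle\le-c\|g\|^2\}$ and $Q_n=\{z:\langle\nu,z-x\rangle\le0\}$. These sets intersect, so $\theta=0$ forces $m>0$ and a reset.

In an ordinary step, $x-\tau p$ lies on both boundaries, and $u-(x-\tau p)=(1-\tau m)\nu+\tau g$ has nonnegative coefficients. Hence this point is $x'$, and $e-e'=\tau^2\|p\|^2$.

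In a reset, $u-tg=P_{C_n}u$ belongs to $Q_n$, because $\langle\nu,\nu-tg\rangle=\|\nu\|^2(\theta^2-cm)<0$. Furthermore,

$$1\ge\|\nu'\|=t\|g\|\ge\|\nu\|\bigl(\sqrt{1-\theta^2}+\theta^2\bigr)\ge\|\nu\|,$$

$$e-e'=2c\langle g,\nu\rangle+c^2\|g\|^2-\theta^2\|\nu\|^2\ge ct\|g\|^2 .$$

In both cases, and also in the initial step,

$$\langle g,x'\rangle=\langle g,x\rangle-c\|g\|^2\ge\tfrac12(\|x\|^2-\|Tx\|^2)\ge\tfrac\mu2\|x\|\|g\|.$$

This proves (2). Next, $\beta'=(1-\tau m)\beta+\tau\langle g,x'\rangle$ in an ordinary step, and $\beta'=t\langle g,x'\rangle$ in a reset. Since $\|g\|\ge m\|\nu\|$ and $\tau,t\ge c_*$, we get (3).

Finally, $e-e'\ge\|x'-x\|^2\ge c_*^2\mu^2\|x\|^2\ge\kappa e^2$. Thus $e_n\le C/n$ and $nr_{2n}^2\le Ce_n$. □

After a deterministic number of steps, the iterates therefore form a Markov chain on $\mathcal S=\{x:\beta>0,\ e\le e_*\}$, where $e_*>0$ may be taken as small as we wish. We work on $\mathcal S$, with $\|\nu\|\ge\frac12$. The symbols $\mathbb P_x,\mathbb E_x$ refer to the chain started at $x$, and a subscript $j$ then denotes the value after $j$ steps. Define

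$$Y=PMx,\qquad y=Y/h,\qquad a=M^{-1}u/\langle M^{-1}u,u\rangle,\qquad b=PMu,$$

$$\ell(y)=\langle M(a+B^{-1}y),u\rangle,\qquad\omega(y)=1+\ell(y)^2/\|y\|^2,$$

$$\Psi(x)=BPN(x)+\langle Mx,u\rangle BPx+\langle PMx,x\rangle b .$$

The function $\ell$ is affine with $\ell(0)>0$, and $\Psi$ is homogeneous quadratic.

**Lemma 2.2** *We have $x=ha+B^{-1}Y$ and $p=Y+O(\|x\|^2)$. In an ordinary step,*

$$\kappa\tau\|x\|^2\le\|x'\|^2\le C\tau\|x\|^2,\qquad Y'=(I-\tau B)Y-\tau\bigl(\Psi(x)+o(\|x\|^2)\bigr).\tag{4}$$

*In a reset,*

$$\theta^2\le2\|x\|,\qquad Px'=-tY+O(\|x\|),\qquad Y'=-tBY+O(\|x\|).\tag{5}$$

*If $y$ ranges over a compact subset of $E\setminus\{0\}$ and $e$ is small, the step is ordinary and*

$$\tau=c\,\omega(y)+O(e),\qquad h'/h=1+O(e),\qquad y'=(I-\tau B)y+O(e).\tag{6}$$

*Proof* The vector $x-ha$ lies in $E$ and is mapped to $Y$ by $B$. The formula for $p$ follows from $m=\langle Mx,u\rangle+O(\|x\|^2)$.

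In an ordinary step, $\|x'-x\|^2=c\tau\|g\|^2$, which with (2) gives the first part of (4). For the second part, use $Y'=Y-\tau(BPp+\langle p,u\rangle b)$ together with

$$Pp=Y+PN(x)+mPx+o(\|x\|^2),\qquad\langle p,u\rangle=\langle p,x\rangle .$$

In a reset, $\theta^2<cm\le2\|x\|$, $Px'=-tPg$ and $Y'=BPx'+h'b$, where $h'\le e\le2\|x\|$. This gives (5).

For (6), note that $x=O(h)$, $g/h=y+\ell(y)u+O(h)$, $p/h=y+O(h)$ and $h'=h-\tau\langle p,x\rangle$. □

We call $y'=(I-\tau B)y$, $\tau=c\,\omega(y)$, the *limit system*. In the situation of (6), the coordinate $\zeta=[Y]_{\lambda_j}/h^2$ satisfies, as $e\to0$,

$$\zeta'=(1+o(1))\bigl((1-\tau\lambda_j)\zeta-\tau[\Psi(a+B^{-1}y)]_{\lambda_j}+o(1)\bigr).\tag{7}$$

To *steer* the limit system means to apply finitely many values $c\in(c_*,\frac12)$ without meeting $y=0$. We shall use the following *steering principle*. Suppose that every point of a compact set can be steered into a given open set. Then, for small $e$, the true chain passes from the compact set to the open set in a bounded number of steps with probability at least $\kappa$. This follows from (6), continuity and a finite covering. By (7), it applies to the pair $(y,\zeta)$ as well.

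Let $\mathcal L$ be the union of $\{0\}$ and the real eigenlines of $B$. Put

$$\Theta=\theta+\|x\|^{1/2},\qquad D=\frac{\operatorname{dist}(Y,\mathcal L)}{\|x\|},\qquad\Delta=D+\|x\|^{1/2},\qquad Z=\frac{\|x\|}\beta\ge1 .$$

**Lemma 2.3**

(a) *$\mathbb P_x(\Theta'\le\delta)\le C\delta$ for all $\delta>0$.*

(b) *There is $\theta_*>0$ such that $\Theta'\le\theta_*$ implies $\|x'\|\le C\|x\|$ and $\Delta\le C\Theta'$.*

(c) *For a suitable $K$, the function $W=Z^{1/2}+K\Theta^{-1/2}$ satisfies $\mathbb E_xW'\le(1-\kappa)W+C$. Here $K,\kappa,C$ can be chosen independently of $\sigma\in[\frac12,1)$.*

*Proof* By Lemma 2.2, $\|x'-h'a\|\le C\Theta'\|x'\|$. For small $\theta_*$, the inequality $\Theta'\le\theta_*$ therefore implies

$$\|x'\|\le Ch'\le C\|x\|,\qquad\operatorname{dist}(x',\mathbb Ra)\le C\Theta'\|x\|.\tag{8}$$

(a) As $c$ varies, $x'$ moves on one of two lines, with speed at least $\|g\|$. The direction of the first line is $p$, which is almost orthogonal to $u$. The second line is used only in resets, and its direction $g$ is then almost parallel to $u$ by (5). The vector $a$ is not orthogonal to $u$, and by (H2) it is not parallel to $u$. So both directions make an angle at least $\kappa$ with $\mathbb Ra$. By (8), the values of $c$ giving $\Theta'\le\delta\le\theta_*$ have measure at most $C\delta$.

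(b) By (2), $\|x\|^{1/2}\le C\Theta'$. In a reset, $D\le C(\theta+\|x\|)\le C\|x\|^{1/2}$. In an ordinary step, (4) and (8) give $\tau\le C$ and $\|(I-\tau B)Y\|\le C\Theta'\|x\|$. The eigenvalues are distinct, so $|1-\tau\lambda_j|\ge\kappa$ except for at most one real $\lambda_j$. Hence $D\le C\Theta'$.

(c) We have $\langle p,x\rangle=\langle g,x\rangle-m\beta$. If $Z\ge R_1$ with $R_1$ large, this gives $\theta\ge\mu/4$ and $2\langle p,x\rangle-c\|g\|^2\ge\frac\mu2\|x\|^2$. The step is then ordinary, and

$$\|x'\|^2\le(1-c\mu/2)\|x\|^2,\qquad\beta'\ge(1-C\|x\|)\beta.\tag{9}$$

Thus $Z'\le(1-c\mu/8)Z$ when $e_*$ is small.

In every step $\|x'\|^2\le2\|x\|$ by (1), and in an ordinary step $\|x'\|\le2\|x\|/\theta$. With (5), this yields $\|x'\|\le C\|x\|/\Theta$. So (3) gives $Z'\le C/\Theta$ when $Z<R_1$. Since $\mathbb Ec\ge\frac14$, we obtain

$$\mathbb E_x(Z')^{1/2}\le(1-\kappa)Z^{1/2}+C\Theta^{-1/2}.$$

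Take $K=2C$ and use $\mathbb E_x(\Theta')^{-1/2}\le C$, which follows from (a). Apart from the choice of $e_*$, the number $\sigma$ entered only through the density $2/\sigma$ of $c$. □

Let $\mathcal K=\{x\in\mathcal S:W\le R\}$, where $R$ is any sufficiently large constant. By (c), the probability of avoiding $\mathcal K$ for $j$ steps is at most $W(x)(1-\kappa)^j$, and $\mathbb E_xW_k\le W(x)+C$. If $S_k$ is the first time $\ge k$ spent in $\mathcal K$, then

$$\mathbb P_x(S_k>k+j)\le C(1-\kappa)^j\qquad(x\in\mathcal K,\ k,j\ge0).\tag{10}$$

On $\mathcal K$ we have $\|x\|\le Ce$, and for small $e$ the vector $y$ lies in a fixed compact subset of $E\setminus\{0\}$.

**Lemma 2.4** *Let $s\in[0,1]$ and $U=\|x\|^{(1-s)/2}/\Delta$. If $\sum_{j\le n}\mathbb EU_j=O(n)$, then almost surely*

$$r_n\ge n^{-2/(1+s)-o(1)}.$$

*The same conclusion holds if there is a function $V\ge\kappa U$ on $\mathcal S$ such that each $x\in\mathcal K$ admits $k\ge1$ with*

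$$\mathbb E_xV_{S_k}\le(1-\kappa)V(x)+C,\qquad\mathbb E_x\sum_{j<S_k}V_j\le CV(x).\tag{11}$$

*Proof* We have $\iota\le C\|x\|/\Theta^2$. By (3) and convexity,

$$(\beta')^{-(1+s)/2}\le\beta^{-(1+s)/2}+CX,\qquad X=\|x\|^{(1-s)/2}\Theta^{-2}.$$

Parts (a) and (b) of Lemma 2.3 give $\mathbb E_x[(\Theta')^{-2};\Theta'\le\theta_*]\le C/\Delta$, and hence $\mathbb E_xX'\le C+CU$. Markov's inequality along powers of two and the Borel–Cantelli lemma show that $\sum_{j\le n}X_j\le n^{1+o(1)}$. Since $\|x_n\|\ge\beta_n>0$, the first claim follows.

For the second claim we may start in $\mathcal K$, which is reached almost surely. Concatenate the blocks in (11). The expectation of $V$ is bounded at their endpoints, and so is the expected sum of $V$ over each block. The first $n$ steps meet at most $n+1$ blocks. □

Now let $\lambda$ be a real eigenvalue of $B$ with unit eigenvector $v$. On the line $y=\eta v$, the limit system is the *line chain*

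$$\eta_{j+1}=(1-\tau_j\lambda)\eta_j,\qquad\tau_j=c_j\,\omega(\eta_jv).$$

Write $\Pi_k(z)=\prod_{j<k}(1-\tau_jz)$.

**Lemma 2.5** *The line chain has an invariant Cauchy law $\varpi$ and the following properties.*

(a) *Any nonzero point can be steered to any other. For each compact $\mathcal C\subset\mathbb R\setminus\{0\}$ and each sufficiently large $k$, the law of $\eta_k$ dominates a fixed positive multiple of $\varpi$ for all $\eta_0\in\mathcal C$.*

(b) *For every $\eta_0\ne0$ and every eigenvalue $\lambda_j$, almost surely $\log|\eta_k|=o(k)$, $\log\tau_k=o(k)$ and $k^{-1}\log|\Pi_k(\lambda_j)|\to\chi(\lambda_j)$. The constant $\chi(\lambda_j)$ is zero for real $\lambda_j$ and positive otherwise.*

*Proof* Write $\ell(\eta v)=\ell_0+\ell_1\eta$. One step is the map

$$f_c(\eta)=\eta-c\lambda\,\frac{\eta^2+(\ell_0+\ell_1\eta)^2}{\eta}.$$

We have $\lambda(1+\ell_1^2)=\|Mv\|^2/\langle Mv,v\rangle<2$. So the coefficient of $\eta$ in $f_c$ is positive, while that of $1/\eta$ is negative. Hence $f_c$ preserves the upper half-plane. It fixes the root of $\eta^2+(\ell_0+\ell_1\eta)^2$ in that half-plane, which does not depend on $c$.

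One Möbius map therefore conjugates all $f_c$ to Blaschke products of degree two fixing $0$. They preserve arc length, by the mean value property. If $z_c$ is the other zero, the derivative on the circle has modulus

$$1+\frac{1-|z_c|^2}{|z-z_c|^2}\in[1+\kappa,C].$$

Let $\varpi$ correspond to normalized arc length. The first random step spreads the initial point over an arc, and boundedly many further maps stretch this arc over the circle. This proves (a). In particular, the chain is irreducible and aperiodic, and its stationary version is ergodic.

Under $\varpi$, the variable $\ell_1+\ell_0/\eta$ is standard Cauchy. Thus $\omega=1/\sin^2\varphi$ with $\varphi$ uniform on $(0,\pi)$. Write $c\lambda_j=\sin^2\psi$ with $\psi\in\mathbb C$. Then

$$1-\tau\lambda_j=\frac{\sin(\varphi+\psi)\sin(\varphi-\psi)}{\sin^2\varphi},\qquad\frac1\pi\int_0^\pi\log|\sin(\varphi+\psi)|\,d\varphi=|\operatorname{Im}\psi|-\log2 .$$

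So $\log|1-\tau\lambda_j|$ is integrable with mean $\chi(\lambda_j)=2\,\mathbb E|\operatorname{Im}\psi|$. This vanishes for $\lambda_j\in(0,2)$ and is positive for nonreal $\lambda_j$. The functions $\log|\eta|$ and $\log\tau$ are integrable too. Birkhoff's theorem gives (b), because $\eta_1$ has a density. □

The proof also shows that $\omega(\eta v)$ takes every value greater than $1$. A path of bounded length whose endpoints lie in a compact subset of $\mathbb R\setminus\{0\}$ stays in another such set, since $f_c(0)=f_c(\infty)=\infty$.

For a nonreal eigenvalue $\lambda'$ of $B$ we use the following nondegeneracy condition.

**(N)** $[\lambda'PN(v)+\lambda b]_{\lambda'}\ne0$ for every real eigenvalue $\lambda$ of $B$ with unit eigenvector $v$.

Put $\xi=[Y]_{\lambda'}/\|g\|^2$.

**Lemma 2.6** *Let $\lambda'$ be a nonreal eigenvalue satisfying* (N).

(a) *In every step, $1+|\xi'|\ge\kappa(1+|\xi|)$.*

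(b) *Along the line chain of a real eigenvalue $\lambda$, let*

$$\zeta_{j+1}=(1-\tau_j\lambda')\zeta_j-\tau_j\Phi(\eta_j),\qquad\Phi(\eta)=[\Psi(a+\eta v/\lambda)]_{\lambda'} .$$

*For all $\eta_0\ne0$ and $\zeta_0\in\mathbb C$, almost surely $k^{-1}\log|\zeta_k|\to\chi(\lambda')>0$.*

*Proof* (a) In an ordinary step, $|1-\tau\lambda'|\ge\kappa(1+\tau)$ and (4) give $|\xi'|\ge\kappa|\xi|-C$. In a reset, the same inequality follows from (5), $t\ge\kappa/\|x\|$ and $\|g'\|^2\le8\|x\|$. It implies (a).

(b) By Lemma 2.5(b), the series

$$\Sigma=\sum_{j\ge2}\tau_j\Phi(\eta_j)\Big/\prod_{i=2}^j(1-\tau_i\lambda')$$

converges almost surely, and $\zeta_k\Pi_2(\lambda')/\Pi_k(\lambda')\to\zeta_2-\Sigma$. We must show that this limit is nonzero.

The sum $\Sigma$ depends only on $\eta_2,c_2,c_3,\dots$. Given these variables, $\eta_1$ has a density. Substituting $\tau_j=(1-\eta_{j+1}/\eta_j)/\lambda$ expresses $\zeta_2$ as a rational function of $\eta_1$. By (N), the polynomial $\Phi$ has degree exactly two, so this function grows quadratically at infinity. It is therefore nonconstant, and $\mathbb P(\zeta_2=\Sigma)=0$. □

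Say that a real eigenvalue $\lambda$ has *cost at most $s$* if there is a compact $\mathcal C\subset\mathbb R\setminus\{0\}$ such that, for arbitrarily small $\rho>0$ and suitable $k=k(\rho)$, its stationary line chain satisfies

$$\mathbb P_\varpi\bigl(\eta_0,\eta_k\in\mathcal C,\ |\Pi_k(\lambda_j)|<\rho\text{ for all }\lambda_j\ne\lambda\bigr)\ge\rho^s.\tag{12}$$

Call a collection of real eigenvalues *accessible* if there is a compact $\mathcal C\subset\mathbb R\setminus\{0\}$ with the following property. For each $\delta>0$ there are $\kappa,C$ such that, from every state of $\mathcal K$ with small enough $e$, with probability at least $\kappa$, the vector $y$ comes within $\delta$ of $\mathcal Cv$ in at most $C\log(1/e)$ steps, for one of the corresponding eigenvectors $v$.

**Lemma 2.7** *If the eigenvalues of cost at most $s$ form an accessible collection, then almost surely $r_n\le n^{-2/(1+s)+o(1)}$.*

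*Proof* Fix $s_1>s$ and an eigenvalue $\lambda$ of cost at most $s$. Choose a compact $\mathcal C_1\subset\mathbb R\setminus\{0\}$ whose interior contains the compact sets in both definitions. Precede the paths in (12) by the steps supplied by Lemma 2.5(a). This changes the probability and the products by bounded factors. So there are $k$ and $\rho<\frac12$ such that, from every $\eta_0\in\mathcal C_1$, with probability greater than $\rho^{s_1}$,

$$\eta_k\in\operatorname{int}\mathcal C_1,\qquad|\Pi_k(\lambda_j)|<\rho\quad(\lambda_j\ne\lambda).$$

These conditions are open in the initial vector and in $(c_0,\dots,c_{k-1})$. For each $\eta_0$, choose a compact set of parameter vectors satisfying them whose probability still exceeds $\rho^{s_1}$. Write $|y|_\perp=\max_{\lambda_j\ne\lambda}|[y]_{\lambda_j}|$, with value $0$ if $d=2$. A finite covering and (6) give $\delta>0$ with the following property. If $[y]_\lambda\in\mathcal C_1$, $|y|_\perp\le\delta$ and $e$ is small, then with probability at least $\rho^{s_1}$ the true chain satisfies

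$$[y_k]_\lambda\in\mathcal C_1,\qquad|y_k|_\perp\le\rho|y|_\perp+Ce.\tag{13}$$

Consider an iterate with small $e=\bar e$. By (1) and (3), $W\le C/\bar e$. We prescribe four successive events.

1. With probability at least $\kappa$, in $O(\log(1/\bar e))$ steps the chain enters $\mathcal K$ and then reaches a region where (13) applies.
2. With probability at least $\kappa\bar e^{s_1/2}$, the event (13) occurs $\lceil\log\sqrt{\bar e}/\log\rho\rceil$ times in succession. Then $|y|_\perp\le C\sqrt{\bar e}$.
3. With probability at least $\kappa$, boundedly many further steps bring $1/(\lambda\omega(y))$ into a fixed compact subinterval of $(c_*,\frac12)$, keeping $|y|_\perp\le C\sqrt{\bar e}$. This follows from Lemma 2.5(a) and the steering principle.
4. With probability at least $\kappa\sqrt{\bar e}$, the next $c$ is within $\sqrt{\bar e}$ of $1/(\lambda\omega(y))$.

After these events, $\|y\|\le C\sqrt{\bar e}$ and hence $\theta\le C\sqrt{\bar e}$. Either $e\le\bar e/2$ already, or (2) shows that the next step lowers $e$ by at least $\kappa\bar e$.

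Thus $e$ falls by a fixed factor $1-\kappa$ within $C\log(1/\bar e)$ steps, with conditional probability at least $\kappa\bar e^{(1+s_1)/2}$. The expected time spent with $(1-\kappa)^{j+1}<e\le(1-\kappa)^j$ is therefore at most $Cj(1-\kappa)^{-j(1+s_1)/2}$. Markov's inequality and the Borel–Cantelli lemma give $e_n\le n^{-2/(1+s_1)+o(1)}$.

By (10), the chain almost surely visits $\mathcal K$ during $[n,2n]$ for all large $n$. Hence $r_{2n}\le Ce_n$. Let $s_1\downarrow s$. □

## 3 Algorithms and their convergence exponents

We first locate the two extreme rates in any dimension.

**Theorem 3.1** *Assume* (H1) *and* (H2), *and run Algorithm* 1 *with independent $\alpha_n$ uniform on $[0,\sigma]$, $0<\sigma<1$. The following hold almost surely.*

(i) *$n^{-2-o(1)}\le r_n\le C/n$.*

(ii) *If $B$ has no real eigenvalue, then $r_n=n^{-1+o(1)}$.*

(iii) *If $B$ has a nonreal eigenvalue satisfying* (N), *there is a deterministic $\gamma<2$ such that $r_n\ge n^{-\gamma}$ for all large $n$.*

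(iv) *If all eigenvalues of $B$ are real, there is $\sigma_0=\sigma_0(T,x_0)<1$ such that $r_n=n^{-2+o(1)}$ whenever $\sigma>\sigma_0$. For $d=2$ one may take $\sigma_0=0$.*

*Proof* (i) Apply Lemma 2.1, and Lemma 2.4 with $s=0$, for which $U\le1$.

(ii) Here $\mathcal L=\{0\}$, so $\Delta\ge\kappa\Theta$ and $U\le\Delta^{-s}\le C\Theta^{-s}$. By Lemma 2.3(a), Lemma 2.4 applies for every $s<1$.

(iii) By (ii) we may assume that $B$ also has a real eigenvalue. Put

$$G=-\log(D+\|x\|)-\tfrac14\log(1+|\xi|).$$

In an ordinary step, (4) gives

$$D'+\|x'\|\ge\kappa\upsilon\,(D+\|x\|),\qquad\upsilon=\min\{1,\min_j|\tau^{-1}-\lambda_j|\},$$

and $\mathbb P_x(\upsilon\le\delta)\le C\delta$. In a reset, (2) and (5) give $\|x'\|\ge\kappa(D+\|x\|)$. Together with Lemma 2.6(a), this proves

$$\mathbb E_x\exp\bigl(\tfrac12(G'-G)_+\bigr)\le C.\tag{14}$$

For a start in $\mathcal K$, define

$$X_k=\max\{G_k-G_0,-k\}+(G_{S_k}-G_k)_+ .$$

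By (10) and (14), the expectation of the last term is bounded independently of $k$. We claim that there is $k_*$ such that every $x\in\mathcal K$ with $G(x)\ge k_*$ admits $k\le k_*$ with $\mathbb E_xX_k\le-1$.

Suppose not. Then there are states $x^{(i)}\in\mathcal K$ with $G(x^{(i)})\ge i$ for which the inequality fails for every $k\le i$. Along a subsequence, $x^{(i)}\to0$ and $y^{(i)}\to\eta_0v$, where $\eta_0\ne0$ and $v$ belongs to a real eigenvalue $\lambda$. We may also assume that each coordinate of $Y/h^2$ converges in $\mathbb C\cup\{\infty\}$, and that the same $\lambda_j\ne\lambda$ always gives the largest coordinate other than that of $\lambda$. Drive all these chains with the same parameters. For fixed $k$, their limits as $i\to\infty$ are described by (6) and (7).

If $[Y]_{\lambda'}/h^2$ has a finite limit, use Lemma 2.6(b). If it tends to infinity, it is multiplied in the limit by $\Pi_k(\lambda')$, and we use Lemma 2.5(b). In either case, almost surely,

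$$\lim_{k\to\infty}\frac1k\lim_{i\to\infty}\log\frac{1+|\xi_k|}{1+|\xi_0|}=\chi(\lambda').$$

If $[Y]_{\lambda_j}/h^2$ has a finite limit, then $D_0+\|x_0^{(i)}\|=O(h_0)$, while $D_k+\|x_k^{(i)}\|\ge h_k$. If it tends to infinity, the ratio of the second quantity to the first has lower limit at least $\kappa|\Pi_k(\lambda_j)|/(1+|\eta_k|)$. Since $\chi(\lambda_j)\ge0$, in both cases

$$\liminf_{k\to\infty}\frac1k\liminf_{i\to\infty}\log\frac{D_k+\|x^{(i)}_k\|}{D_0+\|x^{(i)}_0\|}\ge0 .$$

By (14), the variables $(G_k-G_0)_+/k$ are bounded in $L^2$. Truncating them and applying Fatou's lemma twice, we obtain

$$\limsup_{k\to\infty}\ \limsup_{i\to\infty}\ k^{-1}\mathbb E_{x^{(i)}}X_k\le-\min\{1,\chi(\lambda')/4\}<0 .$$

This contradiction proves the claim.

Let $V=\exp(sG)$ with $s>0$ small. By (10), (14), Jensen's inequality and the Cauchy–Schwarz inequality, for $k\le k_*$,

$$\mathbb E_x\sum_{j\le S_k}\exp\Bigl(s\sum_{l<j}(G_{l+1}-G_l)_+\Bigr)\le\sum_j\mathbb P_x(S_k\ge j)^{1/2}C^{2sj}\le C .$$

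This gives the second inequality in (11), and a uniform exponential moment for $|X_k|$. After decreasing $s$, Taylor's formula and the claim give $\mathbb E_x\exp(sX_k)\le1-s/2$ when $G(x)\ge k_*$. For the remaining states take $k=1$. So (11) holds.

Finally, $1+|\xi|\le C/\|x\|$ and $\|x\|^{1/2}\le\Delta$ imply

$$V\ge\kappa\Delta^{-s}\|x\|^{s/4}\ge\kappa\|x\|^{1/2-s/4}/\Delta .$$

Lemma 2.4, with $s/2$ in place of $s$, proves (iii).

(iv) We first check accessibility of the whole spectrum, which is immediate if $d=2$. For $\sigma\ge\frac12$, the vectors $y$ to be considered lie in a compact subset of $E\setminus\{0\}$ independent of $\sigma$. Given such a $y$, let $\lambda$ index its largest coordinate. Apply $\tau=\frac14$ a large fixed number of times, and then $\tau=1/\lambda_j$ for each $\lambda_j\ne\lambda$.

The first stage makes $y$ so small that $c=\tau/\omega(y)<\frac12$ throughout. The $\lambda$-coordinate stays uniformly away from zero, so these values of $c$ exceed $c_*$ when $\sigma$ is close to $1$. The path ends in a fixed compact part of $\mathbb Rv\setminus\{0\}$. The steering principle gives accessibility.

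It remains to show that each $\lambda$ has cost at most $s$ for every $s>0$; for $d=2$ this is trivial. Let $\Xi$ be the law of $(\eta_0,\eta_1)$ for the stationary line chain. Regard $F_j=\log|1-\tau\lambda_j|$ as a function of this pair. By Lemma 2.5, $\int F_j\,d\Xi=0$.

By Lemma 2.5(a), there is a closed steering path that contains, for each $\lambda_j\ne\lambda$, a transition with $\tau=1/\lambda_j$. Replace its vertices by independent uniform variables in short intervals around them. Let $\Xi^*$ be the average of the laws of consecutive pairs. Its two marginals agree, and $d\Xi^*/d\Xi$ is bounded. If the intervals are short enough, then $\int F_j\,d\Xi^*<-2$ for all $\lambda_j\ne\lambda$.

For $0<t<1$, consider the stationary Markov chain with pair law $\Xi_t=(1-t)\Xi+t\Xi^*$. It is irreducible, hence ergodic. Its relative entropy per step with respect to the line chain is at most

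$$\int\log\frac{d\Xi_t}{d\Xi}\,d\Xi_t\le\int\Bigl(\frac{d\Xi_t}{d\Xi}-1\Bigr)^2d\Xi=At^2,$$

where $A>0$ is independent of $t$. Take a large compact $\mathcal C\subset\mathbb R\setminus\{0\}$. By Birkhoff's theorem, for large $k$ the new chain satisfies the following with probability at least $\frac12$: both endpoints lie in $\mathcal C$, all $|\Pi_k(\lambda_j)|$ with $\lambda_j\neq\lambda$ are less than $\rho=\exp(-tk)$, and the likelihood ratio of the path is at most $\exp(2At^2k)$.

Thus the probability in (12) is at least $\frac12\rho^{2At}$. Since $t$ is arbitrary, Lemma 2.7 and (i) finish the proof. □

We now determine the exponent exactly in a family with mixed spectrum. Identify $\mathbb R^4$ with $\mathbb R\times\mathbb R\times\mathbb C$, take the initial point $u=(1,0,0)$, and let

$$T(h,t,z)=\bigl(0,\,-\varepsilon h,\,(1-\lambda')z-\varepsilon h\bigr),\qquad\lambda'=\varepsilon\,\mathrm e^{\mathrm i\vartheta},\quad0<\vartheta\le\tfrac\pi3.\tag{15}$$

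Since $\|T\|^2\le|1-\lambda'|^2+2\varepsilon^2\le1-\varepsilon+3\varepsilon^2$, this is a contraction for $0<\varepsilon<\frac13$. Here $B=\operatorname{diag}(1,\lambda')$ on $\mathbb R\times\mathbb C$, $b=(\varepsilon,\varepsilon)$ and $\ell\equiv1$. So (H1), (H2) and (N) hold. The line chain of the eigenvalue $1$ is

$$\eta_{j+1}=(1-c_j)\eta_j-c_j/\eta_j,\qquad\tau_j=c_j(1+\eta_j^{-2}),$$

and $\varpi$ is the standard Cauchy law. Define

$$\Gamma_k=|\Pi_k(\lambda')|\,\frac{1+\eta_0^2}{1+\eta_k^2}=\prod_{j<k}\frac{|1-\tau_j\lambda'|}{1+c_j(\tau_j-2)},\qquad\Lambda(s)=\limsup_{k\to\infty}\frac1k\log\mathbb E_\varpi\Gamma_k^{-s},\tag{16}$$

$$J(s,\vartheta)=\int_0^\infty\bigl(|1-\mathrm e^{\mathrm i\vartheta}t^{-2}|^{-s}-1\bigr)\,dt .$$

**Theorem 3.2** *Let $0<\sigma<1$ and $0<\vartheta_0<\pi/3$. There is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$ and $\vartheta\in[\vartheta_0,\pi/3]$, the function $\Lambda$ has a unique positive zero $s_*$. Algorithm* 1 *for* (15), *started at $u$ with independent $\alpha_n$ uniform on $[0,\sigma]$, then satisfies*

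$$\lim_{n\to\infty}\frac{-\log r_n}{\log n}=\frac2{1+\min\{1,s_*\}}\quad\text{almost surely.}\tag{17}$$

*The number $s_*$ is continuous in $\vartheta$. As $\varepsilon\to0$, it tends to the unique positive zero $s(\vartheta)$ of $J(\cdot,\vartheta)$.*

*Consequently, for each $\sigma\in(0,1)$, every number in $[1,2)$ is the almost sure exponent of some mapping* (15).

*Proof* Put $\mathcal C=\{c_*/6\le|\eta|\le3\}$. For the line chain, $|\eta|<c_*/6$ implies $|\eta'|>3$, and $|\eta|>3$ implies $|\eta'|>1$. The factors in (16) lie between two positive constants depending on $\varepsilon$. For $|\eta_j|>3$ and small $\varepsilon$, they are at least

$$(1-\varepsilon)/(1-c_*)\ge1+c_*/2.\tag{18}$$

In Steps 1 and 2, constants are independent of $\varepsilon$ and $\vartheta$ unless indicated otherwise.

*Step 1. The zero of $\Lambda$.* Let $s$ range over a compact subset of $(0,\infty)$, and put $\psi(t)=|1-t\mathrm e^{\mathrm i\vartheta}|^{-s}-1$. Then

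$$|1-\tau\lambda'|^{-s}=1+\psi(\varepsilon\tau),\qquad|\psi(\varepsilon\tau)|\le C\varepsilon+C\min\{1,\varepsilon/\eta^2\}.\tag{19}$$

Consider the measure $\mathbb E_\varpi[(1+\eta_0^2)^{-s}|\Pi_k(\lambda')|^{-s};\ \eta_k\in\cdot\,]$. Denote its mass by $A_k$ and its normalization by $\varrho_k$.

The kernel $\mathsf P$ of the line chain has density at most $1/\sigma$, and $1+\psi\le C$. By (19) and induction, for small $\varepsilon$ all $\varrho_k$ have density at most one constant $C$, and

$$|A_{k+1}/A_k-1|\le C\sqrt\varepsilon,\qquad\|\varrho_{k+1}-\varrho_k\mathsf P\|_{TV}\le C\sqrt\varepsilon.\tag{20}$$

Since $|\eta'|\le(1-c_*)|\eta|+1/|\eta|$, we also have

$$\mathbb E\bigl[(1+\psi(\varepsilon\tau))|\eta'|^{1/2}\mid\eta\bigr]\le(1-\kappa)|\eta|^{1/2}+C(1+|\eta|^{-1/2}).$$

Hence $\int|\eta|^{1/2}d\varrho_k\le C$. In the same way, (18) and (20) give $\int(1+\eta^2)^sd\varrho_k\le C_\varepsilon$. Therefore $\Lambda(s)=\limsup k^{-1}\log A_k$.

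An irreducible aperiodic chain with an invariant probability converges to it in total variation from almost every point [16, Chapter 13]. The measures $\varrho_k$ are tight and have bounded densities. So $\varrho_k\mathsf P^j\to\varpi$ as $j\to\infty$, uniformly in $k$ and in the parameters. With (20), this shows that

$$\limsup_{k\to\infty}\|\varrho_k-\varpi\|_{TV}\to0\qquad(\varepsilon\to0).$$

One further step, the bound on the transition density and (19) give the same convergence for the densities in the supremum norm.

Now $A_{k+1}/A_k-1=\int\mathbb E[\psi(\varepsilon\tau)\mid\eta]\,d\varrho_k$. The part $|\eta|>1$ contributes $O(\varepsilon)$. On the rest, substitute $\eta=\sqrt{c\varepsilon}\,t$ and use dominated convergence. We get, uniformly in $s$ and $\vartheta$,

$$\Lambda(s)=\sqrt\varepsilon\,\Bigl(\frac2\pi\,\mathbb E\sqrt c\ J(s,\vartheta)+o(1)\Bigr).\tag{21}$$

The function $J(\cdot,\vartheta)$ is strictly convex, vanishes at $0$, and tends to infinity because $\cos\vartheta>0$. The formula $\int_0^\infty\log(1+z^2/t^2)\,dt=\pi z$, valid for $\operatorname{Re}z>0$, gives $\partial_sJ(0,\vartheta)=-\pi\sin(\vartheta/2)<0$. So $s(\vartheta)$ exists, is unique, and is continuous in $\vartheta$.

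The function $\Lambda$ is convex with $\Lambda(0)=0$. By (21), it has a unique positive zero $s_*$, at which it changes from negative to positive, and $s_*\to s(\vartheta)$ uniformly. The logarithms of the factors in (16) are continuous in $\vartheta$, uniformly in $\tau$. Hence $\Lambda$ and $s_*$ are continuous in $\vartheta$.

*Step 2. The eigenvalue $1$ is accessible.* Write $y=(\eta,w)\in\mathbb R\times\mathbb C$. The limit system is

$$\eta'=(1-\tau)\eta,\qquad w'=(1-\tau\lambda')w,\qquad\tau=c(1+\|y\|^{-2}).$$

We have $|1-\tau\lambda'|\ge\sin(\vartheta_0/2)(1+\tau\varepsilon)$ and $|1-\tau\lambda'|^2\le1-\tau\varepsilon(1-\tau\varepsilon)$. Thus, for some $a_0\in(0,\frac12)$ and all small $\varepsilon$:

- (A) if $|w|\ge|\eta|$, then $|w'|\ge2a_0\sqrt\varepsilon$;
- (B) if $|\eta|>|w|$, then $\eta'$ ranges over an interval of length greater than $\sigma/2$ as $c$ varies;
- (C) if $a_0\sqrt\varepsilon\le\|y\|\le\sqrt\varepsilon$, then $|w'|\le2\sqrt\varepsilon/a_0$;
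- (D) if $\|y\|\ge\sqrt\varepsilon$, then $|w'|^2\le(1-c_*\varepsilon/4)|w|^2$.

Suppose first that $\eta\ne0$. By (A) and (B), we can steer so that $\eta\ne0$ and $\|y\|\ge a_0\sqrt\varepsilon$ at all later times. By (C) and (D), eventually $|w|\le2\sqrt\varepsilon/a_0$ at all times. From then on, $|\eta|$ at least doubles when $|\eta|<c_*/6$, and is multiplied by a factor in $[\frac49,1-c_*]$ when $|\eta|>3$. So $\eta$ reaches $\mathcal C$.

Choose $\eta_*$ with $2/(1+\eta_*^{-2})\in(c_*,\frac12)$. By Lemma 2.5(a) and compactness, finitely many parameter vectors steer the line chain from $\mathcal C$ into a small neighborhood of $\eta_*$. For small $\varepsilon$ they also do so when $w=O(\sqrt\varepsilon)$. After that, $\tau=2$ is admissible indefinitely. It preserves $|\eta|$ and drives $w$ to zero. Thus every $y$ with $\eta\ne0$ can be steered arbitrarily close to a fixed compact part of the punctured eigenline.

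It remains to leave the plane $\eta=0$. By (A), (C) and (D), every nonzero orbit in this plane enters the annulus

$$\mathcal A=\{a_0\sqrt\varepsilon\le|w|\le3\sqrt\varepsilon/a_0\},$$

and each step maps $\mathcal A$ into its interior. On $\mathcal A$ we have $\tau>4$ for small $\varepsilon$. Now fix $\varepsilon$; from here on, constants may depend on it.

By (6), there are $\delta_1,A>0$ with the following property. If $e$ is small, $w\in\mathcal A$ and $|\eta|\le\delta_1$, then the true chain has $w'\in\mathcal A$. If also $|\eta|\ge Ae$, then $|\eta'|\ge2|\eta|$. In the latter case, within $C\log(1/e)$ steps $y$ reaches a fixed compact subset of $\{\eta\ne0\}$.

If $|\eta|<Ae$, then $\zeta=\eta/h$ is bounded. By (7), its limit recursion is

$$\zeta'=(1-\tau)\zeta-\tau\Phi_1(w),\qquad\Phi_1(w)=\varepsilon\operatorname{Re}(1/\lambda')|w|^2+\text{an affine function of }w .$$

For fixed $(w_0,\zeta_0)$, consider the real and imaginary parts of $w_3/(\lambda'^3w_0)$, and $\zeta_3$, as polynomials in $\tau_0,\tau_1,\tau_2$. Their leading homogeneous parts are nonzero multiples of

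$$\tau_0\tau_1\tau_2,\qquad\tau_0\tau_1+\tau_0\tau_2+\tau_1\tau_2,\qquad\tau_0^2\tau_1^2\tau_2 .$$

The Jacobian of these three polynomials does not vanish identically. Hence neither does that of $(\tau_0,\tau_1,\tau_2)\mapsto(w_3,\zeta_3)$.

The admissible triples contain an open set, so two of them give the same $w_3$ and different $\zeta_3$. Continue both with the same parameters. The difference of the two values of $\zeta$ at least triples in each step, so one of them eventually has $|\zeta|>3A$. By the steering principle, the true chain reaches $|\eta|\ge Ae$ in boundedly many steps with probability at least $\kappa$. Combining the cases and applying the steering principle again proves accessibility.

*Step 3. The upper bound for $r_n$.* Let $s>s_*$. Then $\mathbb E_\varpi\Gamma_k^{-s}\ge\exp(\kappa k)$ for infinitely many $k$. The range of $\Gamma_k$ meets only $O(k)$ dyadic intervals, so there is $\rho=\rho(k)$ with

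$$\mathbb P_\varpi(\Gamma_k<\rho)\ge\rho^s\exp(\kappa k)/(Ck).$$

In particular, $\rho\to0$ along these $k$.

By (18), a stretch of the line chain outside $\mathcal C$ contains at most one factor of (16) smaller than $1$. Thus a path with $\Gamma_k<\rho$ visits $\mathcal C$ when $\rho$ is small. Between its first and last visits, the product of the numbers $|1-\tau_j\lambda'|$ is less than $C\rho$. There are at most $(k+1)^2$ choices for these two times. By stationarity, (12) holds for one of the corresponding lengths, with $C\rho$ in place of $\rho$.

So the eigenvalue $1$ has cost at most $s$. Lemmas 2.1 and 2.7 give $r_n\le n^{-2/(1+\min\{1,s_*\})+o(1)}$.

*Step 4. The lower bound for $r_n$.* Let $0<s<\min\{1,s_*\}$ and

$$V=\bigl(\beta(1+|\xi|)\bigr)^{-s}.$$

Since $\beta\le\|x\|$ and $|[Y]_{\lambda'}|\le CD\|x\|$, we have $V\ge\kappa\Delta^{-s}\ge\kappa U$. By (3) and Lemma 2.6(a), $V'\le C_1V$ in every step.

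We first control excursions from $\mathcal K$. Take $R_1$ large and $e_*$ small. If $Z\ge R_1$, then $h/\|x\|$ and $h'/\|x'\|$ are as small as we wish. Hence $\theta'\ge\frac12$, $\tau$ is close to $c$, and

$$\|g'\|\le\bigl(|1-\tau\lambda'|+o(1)\bigr)\|g\|,\qquad|1-\tau\lambda'|\le1-\kappa,$$

where $o(1)\to0$ as $R_1\to\infty$ and $e_*\to0$. By (4), $|\xi'|\ge(1+\kappa)|\xi|-C$. Together with (9), this shows that $V$ grows by at most a constant factor over a whole stretch with $Z\ge R_1$.

Now take $R$ large in the definition of $\mathcal K$. A state outside $\mathcal K$ with $Z<R_1$ has $\Theta\le C/R^2$. Such a state cannot immediately follow one with $Z\ge R_1$. By Lemma 2.3(a), it follows any other state with probability at most $C/R^2$. So the wait for $\mathcal K$ consists of a run of such states, followed by at most one stretch with $Z\ge R_1$. Choosing $R$ with $CC_1^2/R^2<\frac12$, we obtain

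$$\mathbb E_x\max_{j\le S_0}V_j^2\le C_2^2V(x)^2\qquad(x\in\mathcal S).\tag{22}$$

Next we claim that there is $k_*$ such that each $x\in\mathcal K$ with $V(x)\ge k_*$ admits $k\le k_*$ with

$$\mathbb E_xV_k\le V(x)/(2C_2).\tag{23}$$

Otherwise there are $x^{(i)}\in\mathcal K$ with $V(x^{(i)})\ge i$ for which (23) fails for all $k\le i$. Along a subsequence, $x^{(i)}\to0$, $y^{(i)}\to(\eta_0,0)$ with $\eta_0\ne0$, and $[Y]_{\lambda'}/h^2\to\zeta_0\in\mathbb C\cup\{\infty\}$. For fixed $k$, we have $V_k/V_0\le C_1^k$ and $\beta_k/\beta_0\to1$ almost surely. So (6), (7) and bounded convergence determine the limit of $\mathbb E V_k/V_0$ as $i\to\infty$.

If $\zeta_0=\infty$, the limit is $\mathbb E_{\eta_0}\Gamma_k^{-s}$. The law of $\eta_1$ is at most $C\varpi$, so this is at most $C\,\mathbb E_\varpi\Gamma_{k-1}^{-s}$. It tends to zero as $k\to\infty$, because $\Lambda(s)<0$.

If $\zeta_0$ is finite, the limit is at most

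$$(1+|\zeta_0|)^s\,\mathbb E\Bigl(1+\frac{|\zeta_k|}{1+\eta_k^2}\Bigr)^{-s}.$$

This tends to zero by Lemmas 2.5(b) and 2.6(b). Both cases contradict the choice of $x^{(i)}$, and (23) follows.

For the remaining states of $\mathcal K$ take $k=1$. Then (22) and (23) give the first inequality in (11). The second follows from (10), (22) and the Cauchy–Schwarz inequality. Apply Lemma 2.4 and let $s\uparrow\min\{1,s_*\}$. With Step 3, this proves (17).

*Step 5. The range of exponents.* Substituting $t\mapsto1/t$ shows that

$$J(2,\pi/3)=\int_0^\infty\frac{t^2-1}{t^4-t^2+1}\,dt=0 .$$

Hence $s(\pi/3)=2$. With $L=\log|1-\mathrm e^{\mathrm i\vartheta}t^{-2}|$, we also have

$$J(s,\vartheta)=\int_0^\infty(\mathrm e^{-sL}-1+sL)\,dt-s\pi\sin(\vartheta/2).$$

The integrand is nonnegative. By Fatou's lemma, $\liminf_{\vartheta\to0}J(s,\vartheta)>0$ for each $s>0$. So $s(\vartheta)\to0$ as $\vartheta\to0$.

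Given $\gamma\in[1,2)$, choose $\vartheta_0$ with $s(\vartheta_0)<2/\gamma-1$, and then take $\varepsilon$ small. By continuity, $s_*=2/\gamma-1$ for some $\vartheta\in[\vartheta_0,\pi/3]$. □

The general bounds do not need independent parameters, and so they extend to the memory of Algorithm 2.

**Theorem 3.3** *Assume* (H1), (H2) *and $\|Tx-Tz\|\ge\mu_1\|x-z\|$ for all $x,z$, where $\mu_1>0$. Run Algorithm* 2 *with $z_0=x_0$ and independent $\alpha_n$ uniform on $[0,\sigma]$, where $0<\sigma\le\mu_1\mu^4/384$. Then conclusions* (i) *and* (ii) *of Theorem* 3.1 *hold.*

*Proof* Put $\rho_n=\|z_n-Tx_n\|/\|g_n\|$. Expanding the squares shows that

$$C_n=\{z:\langle g_n,z-x_n\rangle\le-c_n\|g_n\|^2\},\qquad c_n=(1-\alpha_n\rho_n^2)/2 .$$

Let $A=4/\mu^2$. We prove $\mu_1/12\le\rho_n\le2A$ by induction, starting from $\rho_0=1$. If it holds at time $n$, then $c_n\in[\frac14,\frac12]$. By (2) and $\|x'-x\|\ge\|g\|/4$,

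$$\|g\|\le A\|g'\|,\qquad\|g'\|/6\le\|x'-x\|\le A\|g'\| .$$

Since $z_{n+1}-Tx_{n+1}=\alpha_n(z_n-Tx_n)+Tx_n-Tx_{n+1}$, we get

$$\mu_1/6-2\sigma A^2\le\rho_{n+1}\le A+2\sigma A^2 .$$

This completes the induction, because $2\sigma A^2\le\mu_1/12$.

Thus $c_n\ge\frac14$, and the conditional density of $c_n$ given the past is uniformly bounded. These are the only properties of the parameters used in Lemmas 2.1, 2.2, 2.3(a), (b), the first part of Lemma 2.4, and Theorem 3.1(i), (ii). □

## 4 Examples

*Affine mappings.* If $T$ is affine, then $N=0$, and (N) follows from $[b]_{\lambda'}\ne0$. This holds whenever $u$ is a cyclic vector of $M$. Indeed, if $[b]_{\lambda'}=0$, then $x\mapsto[Px]_{\lambda'}$ is a left eigenvector of $M$ that annihilates $u$.

Cyclicity and (H2) fail only on proper algebraic sets. Hence, for almost every affine contraction of $\mathbb R^d$, $d\ge2$, almost every initial point, and $\sigma$ close enough to $1$, Algorithm 1 has exponent $2$ exactly when $B$ has real spectrum.

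*Dependence on the initial point.* On $\mathbb R^3$ let

$$T=I-\frac14\begin{pmatrix}2&-1&0\\1&2&0\\0&0&4\end{pmatrix}.$$

For $u$ near $(1,0,0)$, the eigenvalues of $B$ are real and close to $\frac12$ and $1$. The exponent is $2$ when $\sigma$ is close to $1$. For unit vectors $u$ near but different from $(0,0,1)$, they are close to $\frac12\pm\frac{\mathrm i}4$, and the exponent is $1$. So one mapping has both rates, each on an open set of initial points.

*Planar tests.* When $d=2$, the operator $B$ is a real number. Under (H1) and (H2), Algorithm 1 with our random parameters therefore always has exponent $2$. A planar test of this kind cannot show the slower rates of Theorems 3.1 and 3.2. The experiment in [5] uses a constant parameter and a mapping with Lipschitz constant $1$, so it is not itself covered by our theorems.

*Comparison of the two algorithms.* Under the hypotheses of Theorem 3.3, Algorithm 2 cannot improve on the exponents that Algorithm 1 attains in cases (ii) and (iv) of Theorem 3.1. We have not decided whether it can do so when $B$ has both real and nonreal eigenvalues. Nor have we proved that the exponent of Algorithm 1 exists for every such $B$, or treated constant parameters.
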